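# On the Number of Modes Needed for Boundedness and for Trapping Regions in Kuramoto–Sivashinsky Galerkin Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trapping region condition of Schlegel and Noack is a standard test for boundedness of quadratic systems with an energy-preserving nonlinearity. Liao, Hemati and Seiler showed by a three-state example that it is not necessary. This paper measures its conservatism on a classical family of Galerkin models: the truncations of the Kuramoto–Sivashinsky equation with period $\ell>2\pi$ to the first $N$ wavenumbers. We prove that these models are bounded, under any constant forcing, whenever $N\ge5\ell$. The order is optimal, because the unforced models are unbounded for $N<\ell/\pi-2$. In contrast, the sine-mode model has no quadratic Lyapunov function for $N\le\ell^{4/3}/320$, and it has a trapping region for $N\ge C\ell^{4/3}$ with an absolute constant $C$. The test therefore overestimates the required model size by a factor of exact order $\ell^{1/3}$. The model with both sines and cosines has no quadratic Lyapunov function for any $N$. With suitable forcing, these models yield open sets of counterexamples to the proposed necessary condition.

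## 1 Introduction

Galerkin projection of a fluid equation typically produces a quadratic system whose nonlinearity conserves energy. Such a model can have unbounded trajectories even when the underlying equation has none. Schlegel and Noack [2] gave a sufficient condition for boundedness: the energy, measured from a suitably shifted origin, should decrease outside a ball. The condition is a semidefinite program [3]. It is used as a constraint in system identification [4], and it has been extended from balls to ellipsoids [5].

Schlegel and Noack also proposed that a non-strict form of the condition is necessary. Liao, Hemati and Seiler [1] proved this for two states and disproved it for three. Their example is built for the purpose, its nonlinearity has a vanishing component, and larger examples are obtained by appending states. This leaves open how much is lost by using the test on standard Galerkin models.

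We answer this question for the Kuramoto–Sivashinsky (KS) equation, where the shifted energy argument is known as the background flow method. Nicolaenko, Scheurer and Temam [6] introduced it for odd solutions. Collet, Eckmann, Epstein and Stubbe [7] and Goodman [8] removed the oddness assumption by allowing the shift to translate in space. Bronski and Gambill [9] constructed a shift with a layer of width $\ell^{-1/3}$ and showed that its scaling is optimal within a family of profiles. Dissipativity and blow-up of discretizations were studied in [10,11], and higher-degree auxiliary functions for Galerkin truncations were computed in [12]. Sharper estimates for the untruncated equation treat it as a forced Burgers equation [13–16], a viewpoint that we also use. To our knowledge, no earlier result gives boundedness of the Galerkin models with a number of modes proportional to $\ell$.

This paper makes two contributions. First, we show that $5\ell$ wavenumbers suffice for boundedness, which is optimal up to the constant. The proof uses a Lyapunov function whose shift depends on the state. Second, we show that the trapping region test needs order $\ell^{4/3}$ wavenumbers on the sine modes, and that this order suffices. The lower bound covers every shift and every ellipsoid. Thus the counterexample of [1] can be strengthened to a family of standard models on which the conservatism grows without bound. Once a suitable forcing is added, these are counterexamples to the necessary condition, and they survive all small energy-preserving perturbations.

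Section 2 defines the models and states the problem. Section 3 proves boundedness, and Section 4 analyzes the trapping region test. Section 5 concludes.

## 2 Preliminaries

### 2.1 Energy-Preserving Dynamics and Boundedness

Consider the system
$$
\frac{du}{dt}=c+Lu+\phi(u) \tag{1}
$$
on a finite-dimensional real inner product space $H$. Here $L$ is linear, and $\phi$ is a homogeneous quadratic map with $\langle u,\phi(u)\rangle=0$ for all $u$. The energy grows at most exponentially, so solutions exist for all time.

**Definition 1 (Boundedness).** System (1) is *bounded* if there are a constant $\beta$ and a function $T$ such that every solution satisfies $\|u(t)\|\le\beta$ for $t\ge T(\|u(0)\|)$.

### 2.2 Conditions for Boundedness

For a shift $m\in H$, let $A_s(m)$ be the symmetric part of the Jacobian of (1) at $m$. Its quadratic form is
$$
\langle u,A_s(m)u\rangle=\langle u,Lu\rangle-\langle m,\phi(u)\rangle. \tag{2}
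$$
If $A_s(m)\prec0$, then $\|u-m\|^2$ decreases outside a ball centered at $m$. This ball is a *trapping region*, and the system is bounded [2,3].

More generally, we call $\langle u-m,M(u-m)\rangle$ a *quadratic Lyapunov function* if $M\succ0$ and its derivative along (1) is nonpositive outside some bounded set.

**Definition 2 (Effective nonlinearity [1,2]).** The nonlinearity is *effective* if there is no nonzero linear subspace $\mathcal V\subset H$ such that $\phi(u)=0$ and $c+Lu\in\mathcal V$ for all $u\in\mathcal V$.

The necessary condition proposed in [2] asserts that a bounded system with an effective nonlinearity has a shift with $A_s(m)\preceq0$.

### 2.3 Kuramoto–Sivashinsky Galerkin Models

Fix a period $\ell>2\pi$. The space variable is $s$, and primes denote derivatives in $s$. Integrals without limits are over one period. The $L^2$ and $L^p$ norms over a period are $\|\cdot\|$ and $\|\cdot\|_p$.

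Let $k_j=2\pi j/\ell$ and $e_j=\sin(k_js)$. We say that $\sin(k_js)$ and $\cos(k_js)$ have *index* $j$. For $N\ge1$ define
$$
F_N=\operatorname{span}\{\sin(k_js),\cos(k_js):1\le j\le N\},\qquad
O_N=\operatorname{span}\{e_1,\dots,e_N\}.
$$
Let $P$ be the $L^2$ projection onto $F_N$. The Galerkin model of the KS equation is system (1) on $H=F_N$ or $H=O_N$ with
$$
Lu=-u''-u'''',\qquad \phi(u)=-P(uu'). \tag{3}
$$
The constant $c\in H$ is a forcing. The nonlinearity is energy-preserving because $\int u^2u'=0$, and it maps $O_N$ into itself.

The eigenvalues of $L$ are $\lambda_j=k_j^2-k_j^4$. These are positive exactly when $k_j<1$, so $\lambda_1>0$. Formula (2) becomes
$$
\langle u,A_s(m)u\rangle=\|u'\|^2-\|u''\|^2-\frac12\int m'u^2. \tag{4}
$$

We use three classical results.

- **Bernstein's inequality [17].** If a trigonometric polynomial $z$ has wavenumbers at most $k$, then $\|z'\|_p\le k\|z\|_p$ for $1\le p\le\infty$.
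- **Fejér–Riesz factorization [18, Lemma 6.1.3].** A nonnegative even trigonometric polynomial with indices at most $D$ equals $|\sum_{j=0}^D\chi_je^{ik_js}|^2$ for some real numbers $\chi_j$.
- **Danskin's theorem [19].** Suppose $b$ ranges over a compact set, and $F(b,t)$ and $\partial_tF(b,t)$ are continuous. Then $\max_bF(b,t)$ has a right derivative in $t$, equal to the largest value of $\partial_tF(b,t)$ among the maximizers $b$.

### 2.4 Problem Statement and Overview

We ask how large $N$ must be for the model to be bounded, and how large it must be for a quadratic function to certify this. The table summarizes Theorems 6 and 10.

| Property | $H=O_N$ | $H=F_N$ |
|---|---|---|
| Unbounded when $c=0$ | $N<\ell/\pi-2$ | $N<\ell/\pi-2$ |
| Bounded for every $c$ | $N\ge5\ell$ | $N\ge5\ell$ |
| No quadratic Lyapunov function | $N\le\ell^{4/3}/320$ | every $N$ |
| Trapping region exists | $N\ge C\ell^{4/3}$ | never |

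The constants are not optimized. For $O_N$ the second and third ranges overlap only for very large $\ell$, so that separation is asymptotic. For $F_N$ they overlap for every $\ell>2\pi$.

## 3 Boundedness with a Linear Number of Modes

The unforced energy balance is
$$
\frac{d}{dt}\frac12\|u\|^2=\|u'\|^2-\|u''\|^2.
$$
We seek a correction to the energy that cancels the production term $\|u'\|^2$. If $v$ solves the Burgers equation $\partial_tv+vv'=0$ and $w=v'$, then formally
$$
\frac{d}{dt}\int w\log|w|=-\|w\|^2.
$$
This has the required form, but there are two obstacles. The logarithm is singular at the zeros of $w$, and the projection $P$ destroys the transport structure. We remove the first by using a Lipschitz envelope of the logarithm. We remove the second by filtering the state.

### 3.1 A Functional for the Forced Burgers Equation

Set $h=1/30$. For a smooth periodic function $v$ with $w=v'$, define
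$$
r(s)=\max_{y\in\mathbb R}\left[\frac12\log\big(1+w(y)^2\big)-\frac{|s-y|}{h}\right],
\qquad \Phi(v)=\int wr. \tag{5}
$$
The function $r$ is periodic and has Lipschitz constant at most $1/h$. Hence
$$
\Phi(v)=-\int vr',\qquad |\Phi(v)|\le30\sqrt\ell\,\|v\|. \tag{6}
$$
Forcing terms will be measured in the norm
$$
\nu(g)=h^{-1}\|g\|_1+\|g'\|_1+h\|g''\|_1.
$$

The next lemma shows that the formal identity survives, with errors that are linear in the forcing.

**Lemma 3.** Let $v(s,t)$ be smooth and $\ell$-periodic in $s$. Put $w=v'$ and $g=\partial_tv+vv'$. Then $\Phi(v)$ is locally Lipschitz in $t$, and for almost every $t$,
$$
\frac{d}{dt}\Phi(v)\le-\|w\|^2+12h^2\|w'\|^2+\ell+\nu(g). \tag{7}
$$

**Proof.** *Step 1: the derivative.* Fix $t_0$, and let $\xi(a,t)$ solve $\partial_t\xi=v(\xi,t)$ with $\xi(a,t_0)=a$. The map $a\mapsto\xi(a,t)$ is an increasing diffeomorphism that commutes with translation by $\ell$. Write $J=\partial_a\xi$. Along these curves,
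$$
\frac{dw}{dt}=-w^2+g',\qquad \frac{d}{dt}(wJ)=g'J.
$$
Changing variables gives
$$
\Phi(v)=\int w(\xi(a,t),t)\,J(a,t)\,\max_bF(a,b,t)\,da,
$$
where
$$
F(a,b,t)=\frac12\log\big(1+w(\xi(b,t),t)^2\big)-\frac{|\xi(a,t)-\xi(b,t)|}{h}.
$$

By periodicity the maximum may be restricted to $|b-a|\le\ell$. The sign of $\xi(a,t)-\xi(b,t)$ does not depend on $t$. Thus $\partial_tF$ exists and is continuous, including at $a=b$. The maximum is therefore locally Lipschitz in $t$, uniformly in $a$, and so is $\Phi(v)$.

By Danskin's theorem and dominated convergence, the right derivative of $\Phi(v)$ at $t_0$ is
$$
\int g'r+\int w(s)D(s)\,ds, \tag{8}
$$
where
$$
D(s)=-w(y)+\frac{w(y)\,(1+g'(y))}{1+w(y)^2}-\frac1h\int_Iw.
$$
Here $y$ is some maximizer in (5), and $I$ is the closed interval between $s$ and $y$, integrated from left to right. The bounds below hold for every maximizer.

*Step 2: consequences of maximality.* Put $d=|s-y|/h$. Compare $y$ in (5) with the other points of $I$, and in particular with $s$. This gives
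$$
|w(z)|\le|w(y)|\quad(z\in I),\qquad |w(s)|\le e^{-d}|w(y)|. \tag{9}
$$
The second inequality follows from $1+w(s)^2\le e^{-2d}(1+w(y)^2)$. Consequently,
$$
w(s)D(s)\le-w(s)^2+E(s)+1+e^{-d}|g'(y)|, \tag{10}
$$
where
$$
E(s)=w(s)^2-w(s)w(y)-\frac{w(s)}h\int_Iw.
$$

*Step 3: the term $E$.* If $w$ has no zero in $I$, then it has constant sign there, and (9) gives $E(s)\le0$.

Otherwise, the Cauchy–Schwarz inequality gives $w(y)^2\le hd\int_I(w')^2$. Using (9),
$$
E(s)\le(2+d)e^{-d}w(y)^2\le h\,\omega(d)\int_I(w')^2,
\qquad \omega(d):=(d^2+2d+2)e^{-d}.
$$
The function $\omega$ is decreasing on $[0,\infty)$ and has integral $6$. In both cases, therefore,
$$
E(s)\le h\int_{\mathbb R}\omega(|s-z|/h)\,w'(z)^2\,dz.
$$
The integral of the right side over a period is $12h^2\|w'\|^2$.

*Step 4: the forcing.* Let $p_+$ and $p_-$ be the positive and negative parts of the derivative of $|g'|$. Integrating this derivative between $s$ and $y$ gives
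$$
e^{-d}|g'(y)|\le|g'(s)|+\int_s^\infty e^{-(z-s)/h}p_+(z)\,dz+\int_{-\infty}^se^{-(s-z)/h}p_-(z)\,dz.
$$
Since $p_++p_-\le|g''|$ almost everywhere, the right side has integral at most $\|g'\|_1+h\|g''\|_1$. Also,
$$
\int g'r=-\int gr'\le h^{-1}\|g\|_1.
$$
Substituting these bounds and (10) into (8) proves (7). ∎

### 3.2 Filtering the Galerkin Model

We need a probability density with compactly supported Fourier transform. Bohman's kernel [20] is convenient:
$$
G(s)=\frac1{10\pi^2}\left|\int_{-5\pi}^{5\pi}\cos(k/10)\,e^{iks}\,dk\right|^2.
$$
It is even and nonnegative. Plancherel's theorem gives
$$
\int_{\mathbb R}G=1,\qquad \int_{\mathbb R}s^2G=\sigma^2,\qquad \sigma=\frac1{10}.
$$
Its transform $\widehat G(k)=\int_{\mathbb R}G(s)\cos(ks)\,ds$ vanishes for $|k|\ge\kappa:=10\pi$. Moreover, $|\widehat G|\le1$ and
$$
1-\widehat G(k)^2\le2\big(1-\widehat G(k)\big)\le\sigma^2k^2.
$$

For $u\in H$ write
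$$
X=\|u'\|,\qquad Y=\|u''\|,\qquad v=G*u,\qquad \tau=\tfrac12\big(G*(u^2)-v^2\big).
$$
The bounds on $\widehat G$ imply
$$
\|v'\|^2\ge X^2-\sigma^2Y^2,\qquad \|v''\|\le Y. \tag{11}
$$

The next lemma estimates the terms that will force the filtered state.

**Lemma 4.** For all $u,f\in H$,
$$
\nu(\tau')\le0.74XY+0.031Y^2,\qquad
\nu(G*f)\le100\sqrt\ell\,\|f\|,\qquad
\nu(G*Lu)\le10^5\sqrt\ell\,Y.
$$

**Proof.** We express $\tau$ through increments, as in the commutator estimate of Constantin, E and Titi [21]. Let $a,b$ be independent random variables with density $G$, and put $\delta(s)=u(s-a)-u(s-b)$. Then $\tau=\frac14\mathbb E[\delta^2]$, so
$$
\tau'=\tfrac12\mathbb E[\delta\delta'],\qquad
\tau''=\tfrac12\mathbb E[(\delta')^2+\delta\delta''].
$$
We have $\|\delta\|\le|a-b|X$, $\|\delta'\|\le|a-b|Y$ and $\|\delta''\|\le2Y$. Since $\mathbb E(a-b)^2=2\sigma^2$,
$$
\|\tau'\|_1\le\sigma^2XY,\qquad \|\tau''\|_1\le\sigma^2Y^2+\sqrt2\,\sigma XY.
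$$
The wavenumbers of $\tau$ are at most $2\kappa$, so $\|\tau'''\|_1\le2\kappa\|\tau''\|_1$. Since $1+2\kappa h<3.1$,
$$
\nu(\tau')\le0.3XY+3.1\big(0.01Y^2+0.1\sqrt2\,XY\big).
$$
This implies the first bound.

If $z$ has wavenumbers at most $\kappa$, then
$$
\nu(z)\le(30+\kappa+\kappa^2/30)\sqrt\ell\,\|z\|\le100\sqrt\ell\,\|z\|.
$$
The other two bounds follow from $\|G*f\|\le\|f\|$ and
$$
\|G*Lu\|\le\max_{|k|\le\kappa}|1-k^2|\;Y\le1000Y.\qquad∎
$$

### 3.3 The Lyapunov Function

Define
$$
V(u)=\tfrac12\|u\|^2+2\Phi(G*u). \tag{12}
$$
By (6),
$$
\tfrac14\|u\|^2-3600\ell\le V(u)\le\|u\|^2+1800\ell. \tag{13}
$$

Equation (6) also gives $V(u)=\frac12\|u\|^2-\langle m(u),u\rangle$ with $m(u)=2G*r'$. For constant $m$, this expression is the shifted energy of [2], up to normalization. Here the shift follows the state and satisfies $\|m(u)\|_\infty\le60$.

**Lemma 5.** Let $N\ge5\ell$. Suppose $u(t)$ and $f(t)$ are smooth curves in $H$ with $du/dt=Lu+\phi(u)+f$. Then $V(u(t))$ is locally Lipschitz, and for almost every $t$,
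$$
\frac{dV}{dt}\le-\frac1{10}\big(\|u'\|^2+\|u''\|^2\big)+C_0\ell+\langle u,f\rangle+200\sqrt\ell\,\|f\|, \tag{14}
$$
where $C_0=3\cdot10^{11}$.

**Proof.** The function $uu'$ has zero mean, and $k_j>10\pi$ for $j>N$. Thus the filter annihilates everything that $P$ removes:
$$
G*P(uu')=G*(uu').
$$
It follows that $v=G*u$ satisfies, exactly,
$$
\partial_tv+vv'=G*(Lu+f)-\tau'.
$$
Apply Lemma 3, Lemma 4 and (11). Since $\sigma^2+12h^2+0.031<0.055$,
$$
\frac{d}{dt}\Phi(v)\le-X^2+0.74XY+0.055Y^2+10^5\sqrt\ell\,Y+\ell+100\sqrt\ell\,\|f\|.
$$
Add twice this inequality to the energy balance $\frac{d}{dt}\frac12\|u\|^2=X^2-Y^2+\langle u,f\rangle$. This yields
$$
\frac{dV}{dt}\le-X^2+1.48XY-0.89Y^2+2\cdot10^5\sqrt\ell\,Y+2\ell+\langle u,f\rangle+200\sqrt\ell\,\|f\|.
$$
The result follows from
$$
1.48XY\le0.74(X^2+Y^2),\qquad 2\cdot10^5\sqrt\ell\,Y\le0.05Y^2+2\cdot10^{11}\ell.\qquad∎
$$

We can now determine the order of the number of modes needed for boundedness.

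**Theorem 6.** Let $\ell>2\pi$, and let $H$ be $F_N$ or $O_N$.

(a) If $N\ge5\ell$, then the model (3) is bounded for every $c\in H$. It remains bounded when $L$ and $\phi$ are replaced by $L+\Delta$ and $\phi+\psi$, where $\Delta$ is linear, $\psi$ is quadratic and energy-preserving, and
$$
\|\Delta u\|\le\varepsilon\|u\|,\qquad \|\psi(u)\|\le\varepsilon\|u\|^2,\qquad
\varepsilon=\frac{2}{\ell^2(1+200\sqrt\ell)}.
$$

(b) If $1\le N<\ell/\pi-2$ and $c=0$, then the model has an exponentially growing solution.

**Proof.** (a) Apply Lemma 5 with $f=c+\Delta u+\psi(u)$. Since $\langle u,\psi(u)\rangle=0$, the last two terms of (14) sum to at most
$$
2\ell^{-2}\|u\|^2+B(1+\|u\|),
$$
where $B$ depends only on $\ell$ and $\|c\|$. Poincaré's inequality gives $\frac1{10}\|u'\|^2\ge3.9\,\ell^{-2}\|u\|^2$. Young's inequality and (13) now give
$$
\frac{dV}{dt}\le-\ell^{-2}V+B_1,
$$
with $B_1$ depending only on $\ell$ and $\|c\|$. Gronwall's inequality and (13) imply boundedness.

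(b) Let $j=\lfloor N/2\rfloor+1$. Then $j\le N<2j$, so $\phi(e_j)=0$. Also $k_j<1$, so $\lambda_j>0$. Thus $e^{\lambda_jt}e_j$ is a growing solution. ∎

## 4 Conservatism of the Trapping Region Test

The lower bounds in this section use weak duality for the semidefinite program of [3]. Suppose that $u_1,\dots,u_q\in H$ satisfy
$$
P\Big(\sum_iu_i^2\Big)=0,\qquad \sum_i\langle u_i,Lu_i\rangle>0. \tag{15}
$$
For every $m\in H$ we have $m'\in F_N$, so the shift drops out when (4) is summed over the $u_i$. Hence $A_s(m)$ has a positive eigenvalue for every $m\in H$.

### 4.1 A Lower Bound for All Shifts

In $F_N$, the pair $\sin(k_1s),\cos(k_1s)$ satisfies (15). This is the familiar obstruction from translation symmetry that the moving shifts of [7,8] avoid.

In $O_N$ there are no cosines, and every function vanishes at $s=0$ and $s=\ell/2$. We imitate a cosine by reversing its sign at these two points. We then fill the two resulting holes in the energy density with waves close to the cutoff. This costs order $k_N^3$ in dissipation, while the unstable wave gains order $\ell$.

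**Lemma 7.** If $1\le N\le\ell^{4/3}/320$, then there are functions in $O_N$ satisfying (15).

**Proof.** The hypothesis implies $\ell\ge40$. If $N<\ell/4$, take $j=\lfloor N/2\rfloor+1$. Then $k_j<1$ and $P(e_j^2)=0$, so the single function $e_j$ suffices.

Assume now that $N\ge\ell/4$. Put $K=k_N$ and $k=k_{\lfloor\ell/40\rfloor}$. Then
$$
1\le K\le\frac{\ell^{1/3}}{50},\qquad \frac\pi{40}\le k\le\frac\pi{20},\qquad k\le\frac K{10}.
$$

*Step 1: a smoothed square wave.* Let $S(s)=\operatorname{sign}\sin(k_1s)$, which has total variation $4$ per period. Let $\eta$ be its convolution with $\mu G(\mu s)$, where $\mu=K/(100\pi)$. Then $\eta$ is odd, has wavenumbers at most $K/10$, and satisfies $|\eta|\le1$ and $\|\eta'\|_1\le4$. Bernstein's inequality gives
$$
\|\eta'\|^2\le\|\eta'\|_1\|\eta'\|_\infty\le0.4K,\qquad \|\eta''\|^2\le0.004K^3. \tag{16}
$$
The rescaled kernel has first absolute moment at most $\sigma/\mu$. Therefore,
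$$
\int(1-\eta^2)\le2\|S-\eta\|_1\le\frac{8\sigma}{\mu}=\frac{80\pi}{K}. \tag{17}
$$

*Step 2: three odd functions.* Set $u_1=\sin(ks)$ and $u_2=\eta\cos(ks)$. Both belong to $O_N$. The remainder
$$
\rho=1-u_1^2-u_2^2=(1-\eta^2)\cos^2(ks)
$$
is even and nonnegative, with indices at most $D=\lfloor2N/5\rfloor$. Factor it as $\rho=|\chi|^2$, where $\chi=\sum_{j=0}^D\chi_je^{ik_js}$ has real coefficients. Define
$$
u_3=\sqrt2\operatorname{Im}\big(e^{ik_{N-D}s}\chi\big)=\sqrt2\sum_{j=0}^D\chi_j\,e_{N-D+j}\in O_N.
$$
Then
$$
u_3^2=\rho-\operatorname{Re}\big(e^{2ik_{N-D}s}\chi^2\big).
$$
All indices in the last term are at least $2(N-D)>N$. Hence $P(u_1^2+u_2^2+u_3^2)=P(1)=0$, and $\|u_3\|^2=\int\rho$.

*Step 3: the energy balance.* We have $\langle u_1,Lu_1\rangle=(k^2-k^4)\ell/2$. By (16) and (17),
$$
\|u_2''\|^2\le\tfrac32k^4\ell+12k^2\|\eta'\|^2+3\|\eta''\|^2\le\tfrac32k^4\ell+K^3,
$$
$$
\|u_3''\|^2\le K^4\|u_3\|^2\le80\pi K^3.
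$$
Since $\langle u,Lu\rangle\ge-\|u''\|^2$, we conclude that
$$
\sum_{i=1}^3\langle u_i,Lu_i\rangle
\ge\frac\ell2k^2(1-4k^2)-253K^3
\ge\frac{\ell}{400}-\frac{253\,\ell}{125000}>0.\qquad∎
$$

Lemma 7 also limits the moving shift arguments of [7,8] when they are applied to a Galerkin model. Those arguments use an odd profile $m$ and require (4) to be negative on functions orthogonal to $m'$. Every odd function is orthogonal to $m'$, so this requirement cannot be met for $N\le\ell^{4/3}/320$.

The next lemma shows that ellipsoids give no additional freedom on $O_N$. The corresponding restriction for the untruncated equation is noted in [12]. The proof is in Appendix A.

**Lemma 8.** Let $M$ be a symmetric operator on $O_N$ with $\langle Mu,\phi(u)\rangle=0$ for all $u\in O_N$. Then $M$ is a multiple of the identity.

### 4.2 A Matching Upper Bound

The next lemma shows that the exponent $4/3$ is attained. The shift is a band-limited analogue of the profile of Bronski and Gambill [9], with the same scaling.

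**Lemma 9.** There is an absolute constant $C$ with the following property. If $N\ge C\ell^{4/3}$, then some $m\in O_N$ satisfies $A_s(m)\preceq-\frac12I$ on $O_N$.

**Proof.** Fix a real even Schwartz function $Z$ whose Fourier transform is supported in $[-1,1]$ and equals $1+k^2/2$ near zero. Then
$$
\int_{\mathbb R}Z=1,\qquad \int_{\mathbb R}z^2Z(z)\,dz=-1.
$$
Put $K=k_N$ and $Z_K(s)=\sum_{j\in\mathbb Z}KZ(K(s+j\ell))$. This is an even trigonometric polynomial with indices at most $N$ and integral $1$. Hence there is an $m\in O_N$ with
$$
m'/2=1-\ell Z_K.
$$

Let $u\in O_N$, and put $Y=\|u''\|$, $b=u'(0)/K$ and $\gamma=K^{-3/2}Y$. Since $u(0)=0$, Taylor's formula and the Cauchy–Schwarz inequality give
$$
|u(s)-u'(0)s|^2\le|s|^3(1+|s|/\ell)\,Y^2\qquad(s\in\mathbb R).
$$
Since $K\ell\ge1$, this implies $|u(z/K)-bz|\le\gamma(1+|z|)^2$. With $C_1=\int_{\mathbb R}|Z(z)|(1+|z|)^4dz$, we obtain
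$$
\int Z_Ku^2=\int_{\mathbb R}Z(z)\,u(z/K)^2\,dz
\le-b^2+2C_1|b|\gamma+C_1\gamma^2
\le(C_1^2+C_1)\frac{Y^2}{K^3}.
$$

Choose $C$ so that $N\ge C\ell^{4/3}$ implies $K^3\ge2(C_1^2+C_1)\ell$. Then (4) and $\|u'\|^2\le\|u\|Y$ give
$$
\langle u,A_s(m)u\rangle\le\|u\|Y-\tfrac12Y^2-\|u\|^2\le-\tfrac12\|u\|^2.\qquad∎
$$

These lemmas determine the order of the number of modes required by a quadratic certificate.

**Theorem 10.** Let $\ell>2\pi$, and let $c\in H$ be arbitrary.

(a) Suppose that $H=F_N$, or that $H=O_N$ with $N\le\ell^{4/3}/320$. Then $A_s(m)$ has a positive eigenvalue for every $m\in H$, and the model has no quadratic Lyapunov function.

(b) If $H=O_N$ and $N\ge C\ell^{4/3}$, then the model has a trapping region.

**Proof.** Part (b) is Lemma 9. In part (a), the eigenvalue claim follows from (15), using the sine–cosine pair for $F_N$ and Lemma 7 for $O_N$.

Suppose that $\langle u-m,M(u-m)\rangle$ is a quadratic Lyapunov function. Its derivative is a polynomial of degree at most three that is nonpositive outside a bounded set. The cubic part is odd and must vanish. The quadratic part must then be nonpositive. Thus, for all $u\in H$,
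$$
\langle Mu,\phi(u)\rangle=0,\qquad \langle Mu,Lu\rangle\le\langle Mm,\phi(u)\rangle. \tag{18}
$$

On $O_N$, Lemma 8 shows that $M$ is a positive multiple of the identity. Then (18) says that $A_s(m)\preceq0$, a contradiction.

On $F_N$, add the inequalities in (18) for $u=\sin(k_1s)$ and $u=\cos(k_1s)$. The right sides cancel. Each left side equals $\lambda_1\langle Mu,u\rangle>0$, again a contradiction. ∎

For the unforced sine-mode models, the smallest bounded model therefore has size of order $\ell$ as $\ell\to\infty$. The smallest model with a trapping region, or with any quadratic Lyapunov function, has size of order $\ell^{4/3}$.

### 4.3 Verification of Counterexamples

It remains to address effectiveness. For $c=0$ the nonlinearity is not effective, because of the line spanned by $e_N$. An arbitrarily small forcing removes this degeneracy. For example, any nonzero multiple of $e_1$ satisfies the hypothesis on $c$ in the next theorem.

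**Theorem 11.** Let $\ell>2\pi$, $N\ge5\ell$ and $\phi(c)\ne0$. Suppose that $H=F_N$, or that $H=O_N$ with $N\le\ell^{4/3}/320$. Then the model (3), and every energy-preserving quadratic system on $H$ with sufficiently close coefficients, has the following properties:

1. It is bounded.
2. Its nonlinearity is effective.
3. Its matrix $A_s(m)$ has a positive eigenvalue for every shift $m$.

**Proof.** Property 1 is Theorem 6(a).

For property 2, take $u=0$ in Definition 2. Any subspace $\mathcal V$ as in that definition must contain $c$, which forces $\phi(c)=0$. The condition $\phi(c)\ne0$ excludes this and persists under small perturbations.

Suppose that property 3 fails along a sequence of systems with $L_q\to L$ and $\phi_q\to\phi$. By (2), there are shifts $m_q$ with
$$
\langle u,L_qu\rangle\le\langle m_q,\phi_q(u)\rangle\qquad(u\in H).
$$
A bounded subsequence of $m_q$ would have a limit point contradicting Theorem 10(a). Hence $\|m_q\|\to\infty$. Divide by $\|m_q\|$ and pass to a subsequence. This gives a unit vector $m\in H$ such that the form $u\mapsto\int m'u^2$ is positive semidefinite on $H$.

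This form vanishes at $e_N$, so $\int m'e_Nu=0$ for all $u\in H$. Taking $u$ of index $j<N$ shows that the component of $m$ of index $N-j$ vanishes. Thus $m$ has only index $N$.

Since $N\ge3$, the form now vanishes at $e_1$ as well. Hence $\int m'e_1u=0$ for all $u\in H$. Taking $u$ of index $N-1$ gives $m=0$, a contradiction. ∎

In particular, the necessary condition of [2] cannot be restored in general by restricting it to Galerkin models, or to a dense set of coefficients.

## 5 Conclusion

This paper quantified the gap identified in [1] on the Galerkin models of the KS equation. For the unforced sine-mode models, boundedness requires order $\ell$ modes, while a quadratic certificate requires order $\ell^{4/3}$. Both orders are attained. With sines and cosines, order $\ell$ modes still suffice for boundedness, and no quadratic certificate exists. The state-dependent shift in (12) certifies all models with $N\ge5\ell$.

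We have not determined the best constant in the linear threshold, which lies between $1/\pi$ and $5$. It is also open whether polynomial Lyapunov functions of a fixed degree, such as the quartic functions used in [1], can certify boundedness with order $\ell$ modes.

## Appendix A. Proof of Lemma 8

Define $Bz=-P\big((e_Nz)'\big)$ for $z\in O_N$. Then
$$
Be_j=\tfrac12k_{N-j}\,e_{N-j}\quad(j<N),\qquad Be_N=0.
$$
Since $\phi(e_N)=0$, we have $\phi(e_N+tz)=tBz+t^2\phi(z)$. Substitute $u=e_N+tz$ into $\langle Mu,\phi(u)\rangle=0$.

The coefficient of $t$ gives $\langle Me_N,Bz\rangle=0$ for all $z$. The range of $B$ is spanned by $e_1,\dots,e_{N-1}$, so $e_N$ is an eigenvector of $M$. The identity operator also satisfies the hypothesis of the lemma. After subtracting a multiple of it, we may assume that $Me_N=0$.

The coefficient of $t^2$ now gives
$$
\langle Mz,Bz\rangle=0\qquad(z\in O_N). \tag{A.1}
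$$
Thus $MB=-B^\top M$, and so $MB^2=(B^2)^\top M$. The matrix $B^2$ is diagonal, with entries proportional to $j(N-j)$. Hence $M$ commutes with it, and $M_{ij}=0$ unless $i=j$ or $i=N-j$. Taking $z=e_j$ in (A.1) gives $M_{j,N-j}=0$ for $j<N$. Therefore $M$ is diagonal, say $Me_j=p_je_j$.

For $u=\sum_ja_je_j$, the hypothesis reads $\int(Mu)'u^2=0$. The coefficient of $a_1a_ja_{j+1}$ gives
$$
(j+1)p_{j+1}=jp_j+p_1\qquad(1\le j<N).
$$
By induction, $p_j=p_1$ for all $j$. ∎
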